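# A Sharp Criterion for the Switching Points in Boundary Control of the One-Dimensional Heat Equation with a Thermal Stress Constraint

Claude

*Autonomous unpublished manuscript*

Betrachtet wird die Randsteuerung der eindimensionalen Wärmeleitungsgleichung mit quadratischem Zielfunktional zur Endzeit $T$ und Schranken an die Steuerung sowie an die Differenz von Steuerung und Randtemperatur. Punkte $t_1<t_2<\dots$ aus $(0,T)$ bilden genau dann die Menge aller Sprungstellen der optimalen Steuerung zu einem geeigneten nicht erreichbaren Ziel aus $L_2$, wenn $\sum(T-t_j)<\infty$ gilt.

Рассматривается граничное управление одномерным уравнением теплопроводности с квадратичным терминальным функционалом при ограничениях на управление и на разность между управлением и граничной температурой. Точки $t_1<t_2<\dots$ из $(0,T)$ образуют множество всех скачков оптимального управления для некоторой недостижимой цели из $L_2$ тогда и только тогда, когда $\sum(T-t_j)<\infty$.

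We consider boundary control of the one-dimensional heat equation with a quadratic objective at the final time $T$, and with bounds on the control and on the difference between control and boundary temperature. Points $t_1<t_2<\dots$ of $(0,T)$ form the set of all jumps of the optimal control for some unreachable target in $L_2$ if and only if $\sum(T-t_j)<\infty$.

## 1. Introduction

This paper deals with a heating problem which TRÖLTZSCH [9] investigated by means of the duality theory of continuous linear programs. Numbers $T,\alpha,c>0$ and a *target* $z\in L_2(0,1)$ are given.

*Control problem:*

$$\int_0^1\big(w(T,x)-z(x)\big)^2dx=\min!\tag{1.1}$$

subject to

$$\begin{gathered}w_t=w_{xx}\ \text{ on }(0,T]\times(0,1),\qquad w(0,x)=0,\\ w_x(t,0)=0,\qquad w_x(t,1)=\alpha\,[u(t)-w(t,1)],\end{gathered}\tag{1.2}$$

$$|u(t)-w(t,1)|\le c,\qquad 0\le u(t)\le1\quad\text{a.e. on }[0,T].\tag{1.3}$$

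The first inequality in (1.3) limits the thermal stresses. With $y(t):=w(t,1)$, a control is *admissible* if $U_-(y)\le u\le U_+(y)$ a.e., where

$$U_-(y):=\max(0,y-c),\qquad U_+(y):=\min(1,y+c).$$

We call $z$ *unreachable* if the minimum in (1.1) is positive. Only such targets are of interest here, since every admissible control is optimal for its own final state.

In [9: Theorem 4.1], an extension of the maximum principle of GRINOLD [5] leads to the following generalized bang-bang principle. If $z$ is unreachable and the optimal control is assumed to be piecewise continuous, then $U_-(y)<u<U_+(y)$ cannot hold on an interval. It is concluded there that a sufficiently regular optimal control consists of countably, perhaps finitely, many arcs $u=0$, $u=1$, $u=y\pm c$. A structure of this kind underlies the numerical method in [8]. Bounded Lagrange multipliers for constraints of this bottleneck type were later obtained by BERGOUNIOUX and TRÖLTZSCH [1, 2].

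More is known if only the control is constrained. The switching function is then analytic, so that switching points can accumulate only at $T$ (see e.g. [11]). Examples with finitely many prescribed switching points were constructed in [10]. Whether infinitely many can occur remained open until CHRISTOF [4] found an example with Neumann control. As he points out, his method does not allow the points to be prescribed.

We shall determine exactly how far the theorem of [9] can be improved:

*For all $T,\alpha,c>0$, a control is optimal for some unreachable target in $L_2(0,1)$ if and only if it follows the laws $u=U_+(y)$ and $u=U_-(y)$ alternately, with finitely or infinitely many switching points $t_1<t_2<\dots$ in $(0,T)$ such that*

$$\sum_j\,(T-t_j)<\infty.\tag{1.4}$$

Thus no regularity needs to be assumed, but no restriction on the jumps beyond (1.4) holds for all unreachable targets. For instance, the points $t_j=T-T(j+1)^{-\gamma}$, $\gamma>0$, occur if and only if $\gamma>1$. The case $c\ge1$ is that of pure control constraints, and we obtain the same criterion for the problem of [4].

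The difficulty is that the switching function is the boundary value of a solution of the heat equation whose *Robin coefficient depends on which constraint is active*. At the outset this coefficient is merely bounded and measurable, and in our examples it can jump infinitely often. Hence neither analyticity in time nor a Dirichlet series is at our disposal. We shall instead divide the dual integral equation by a finite Blaschke product and estimate the resulting kernel independently of the number and position of the zeros. This estimate gives the necessity of (1.4) in Section 3. Together with total positivity, it also gives the examples in Section 4. The control problem is settled in Section 5.

Several ingredients are classical. For a constant coefficient, Theorem 3.2 reduces to Blaschke's condition, and Theorem 4.2 is a statement of Müntz type, modelled on the Clarkson–Erdős–Schwartz theorem (see [3: Chapter 4]). The contour integrals are Hermite's formula for rational interpolation (see WALSH [12]). The total positivity of diffusion kernels is due to KARLIN and MCGREGOR [6, 7]; it was recently used for measurable potentials by ZHU [13]. The device of choosing first the dual solution and then the target is taken from [4, 10].

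## 2. The maximum principle

We denote by $(\cdot,\cdot)$ and $\|\cdot\|$ the scalar product and norm of $L_2(0,1)$, by $\|\cdot\|_p$ the $L_p$-norm on a time interval, and by $C$ a generic constant.

The state is the generalized solution of (1.2), as in [9: (4.5)]. In particular,

$$y(t)=\int_0^tk_\alpha(t-s)\,u(s)\,ds,\tag{2.1}$$

where $k_\alpha$ is a series of decaying exponentials with positive coefficients. Thus $k_\alpha$ is positive and decreasing. Its integral over $(0,\infty)$ is $1$, the stationary temperature for $u\equiv1$. Hence $0\le u\le1$ implies $0\le y\le1$.

We shall mostly use the flux $q:=\alpha(u-y)$ as the unknown. Put $e_r(t):=(\pi t)^{-1/2}\exp(-r^2/4t)$ and

$$N(t,x):=\sum_{m\in\mathbb Z}e_{2m+1-x}(t)=1+2\sum_{n=1}^\infty(-1)^ne^{-n^2\pi^2t}\cos n\pi x.\tag{2.2}$$

Let $k(t):=N(t,1)$ for $t>0$ and $k(t):=0$ for $t\le0$, and write

$$k_s(t):=k(t-s),\qquad (Kq)(t):=\int_0^tk(t-s)\,q(s)\,ds.$$

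Then $w(t,x)=\int_0^tN(t-s,x)q(s)\,ds$ and $y=Kq$. The mapping $q\mapsto u=q/\alpha+Kq$ is a bijection of $L_\infty(0,T)$. For $f\in L_2(0,1)$ we have

$$(f,w(T,\cdot))=\int_0^Ta_f(T-t)\,q(t)\,dt,\qquad a_f(t):=(f,N(t,\cdot)).\tag{2.3}$$

By the second series in (2.2), $a_f\equiv0$ only if $f=0$.

Given $b\in L_\infty(0,T)$ and $a\in L_1(0,T)$, we call

$$\varphi+K(b\varphi)=a\tag{2.4}$$

the *dual equation*. On bounded intervals we have $k(t)\le Ct^{-1/2}$ and $|k'(t)|\le Ct^{-3/2}$. Therefore the Neumann series yields a unique solution $\varphi\in L_1(0,T)$, and

$$|\varphi(t)|\le|a(t)|+C\int_0^t(t-s)^{-1/2}|a(s)|\,ds,\tag{2.5}$$

where $C$ depends only on $T$ and $\|b\|_\infty$. If $a$ is smooth for $t>0$ and $a(t)=O(t^{-1/2})$, then $\varphi(t)=O(t^{-1/2})$, and $\varphi$ is locally Hölder continuous on $(0,T]$ with exponent $1/2$. We always take this continuous representative. The solution for $a=a_f$ is denoted by $\varphi_f$.

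The two theorems of this section are of a known type (cf. [1, 2, 9]). We include the short proofs.

**Theorem 2.1:** *Let $u^0$ be optimal, with state $w^0$ and boundary temperature $y^0$, and put $f:=z-w^0(T,\cdot)$. Then there is a coefficient $b$ with $\|b\|_\infty\le\alpha$ such that*

$$u^0(t)=U_\pm(y^0(t))\quad\text{for almost all }t\text{ with }\ \pm\varphi_f(T-t)>0.$$

Proof: We use the decomposition of [9]. Put $q_\pm(y):=\alpha(U_\pm(y)-y)$. The function $q_+$ is concave, $q_-$ is convex, and both have Lipschitz constant $\alpha$. Moreover,

$$U_+(y)-U_-(y)\ge\min(c,1)\qquad(0\le y\le1).\tag{2.6}$$

The set

$$\mathcal C:=\{(q,y)\in L_\infty(0,T)\times C[0,T]\mid q_-(y)\le q\le q_+(y)\text{ a.e.}\}$$

is closed and convex. The pair belonging to a constant control $u\equiv\varepsilon\in(0,\min(c,1))$ is an interior point. By the first order condition for (1.1), the pair $(q^0,y^0)$ maximizes (2.3) on $\mathcal C$ subject to $Kq-y=0$. The operator $(q,y)\mapsto Kq-y$ is continuous and maps onto $C[0,T]$.

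We apply the multiplier rule [9: Theorem 2.1]. It states that a linear equality constraint can be taken into the objective by a multiplier, provided its operator is onto and vanishes at an interior point of the convex set. We obtain a finite signed measure $\mu$ such that $(q^0,y^0)$ maximizes

$$\int_0^Tp\,q\,dt-\int y\,d\mu,\qquad p(t):=a_f(T-t)+\int k(s-t)\,d\mu(s),$$

on all of $\mathcal C$. Here $p\in L_1(0,T)$. Keeping $y=y^0$ fixed, we find $q^0=q_\pm(y^0)$ a.e. where $\pm p>0$.

Now take $y=y^0+h$, with $q=q_+(y)$ where $p\ge0$ and $q=q_-(y)$ elsewhere. By (2.6), this pair lies in $\mathcal C$ for all small $h\in C[0,T]$. Comparing with $(q^0,y^0)$, for both $h$ and $-h$, gives

$$\Big|\int h\,d\mu\Big|\le\alpha\int_0^T|p|\,|h|\,dt.$$

By homogeneity this holds for all $h\in C[0,T]$. Hence $d\mu=-\beta p\,dt$ with $|\beta|\le\alpha$. Thus $p(T-\cdot)$ solves (2.4) with $a=a_f$ and $b=\beta(T-\cdot)$. ∎

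For each measurable $\sigma:[0,T]\to\{+1,-1\}$ there is exactly one admissible control $u^\sigma$ satisfying

$$u(t)=U_{\sigma(t)}(y(t))\quad\text{a.e.}\tag{2.7}$$

To see this, replace $y$ in (2.7) by its projection onto $[0,1]$ and insert the result into (2.1). The Volterra equation so obtained has a Lipschitz nonlinearity, and hence a unique solution on every interval $[0,t]$. As $U_\pm$ map $[0,1]$ into itself, we get $0\le u\le1$ and $0\le y\le1$, so the projection is inactive.

Let $w^\sigma$ and $q^\sigma$ be the state and flux of $u^\sigma$, and define

$$b^\sigma(T-t):=\begin{cases}\alpha&\text{if }u^\sigma(t)=(1+\sigma(t))/2,\\0&\text{otherwise.}\end{cases}\tag{2.8}$$

**Theorem 2.2:** *Let $b=b^\sigma$, and suppose that $\sigma(t)\varphi_f(T-t)>0$ a.e. Then*

$$(f,w^\sigma(T,\cdot)-w(T,\cdot))>0$$

*for the state $w$ of every admissible control $u\ne u^\sigma$.*

Proof: Put $\beta:=b(T-\cdot)$, $d:=q^\sigma-q$ and $g:=d+\beta Kd$. Where $\beta=\alpha$, we have $g=\alpha(u^\sigma-u)$ and $u^\sigma=(1+\sigma)/2$. Where $\beta=0$, we have $g=\sigma\alpha c-q$. In both cases (1.3) gives $\sigma g\ge0$. By (2.3), (2.4) and Fubini's theorem,

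$$(f,w^\sigma(T,\cdot)-w(T,\cdot))=\int_0^T\varphi_f(T-t)\,g(t)\,dt\ge0.$$

Equality forces $g=0$. Then $d=0$, by uniqueness for Volterra equations. ∎

## 3. The zeros of the dual solution

Let $D_L:=\{\zeta\ne0\mid\operatorname{Re}(1/\zeta)\ge1/L\}$. This is the closed disc with diameter $[0,L]$, without the origin. We denote by $\mathcal A$ the class of functions $a$ which are holomorphic for $\operatorname{Re}\zeta>0$, real for $\zeta>0$, and such that $|\zeta|^{1/2}|a(\zeta)|$ is bounded on each $D_L$.

The first series in (2.2) gives $|N(\zeta,x)|\le C_L|\zeta|^{-1/2}$ on $D_L\times[0,1]$. Hence $k$ and all $a_f$ belong to $\mathcal A$. For $s\ge0$ and $\zeta\in D_L$ we have $\zeta+s\in D_{L+s}$ and $|\zeta+s|\ge|\zeta|$. Consequently, $\mathcal A$ contains with $a$ all shifts $a(\cdot+s)$, $s\geq 0$, and their integrals with respect to finite signed measures on bounded $s$-intervals.

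Take distinct *nodes* $\tau_1,\dots,\tau_n\in(0,1/2)$ and $\nu\in\{0,1\}$, and put

$$B(\zeta):=\prod_{j=1}^n\frac{\zeta-\tau_j}{\zeta+\tau_j-2\tau_j\zeta},\qquad E(\zeta):=\zeta^\nu B(\zeta).$$

For a real function $g$ on an interval containing the nodes we define

$$(Pg)(\zeta):=E(\zeta)\sum_{j=1}^n\frac{g(\tau_j)}{E'(\tau_j)(\zeta-\tau_j)},\qquad Qg:=\frac{g-Pg}{E}.$$

The rational function $Pg$ agrees with $g$ at the nodes, and its finite poles lie on the negative axis.

For $0\le s<1/2$, let $\Gamma_s$ be the circle with diameter $[s,1-s]$. The basic observation is

$$|B|=1\ \text{ on }\Gamma_0,\qquad |E(\zeta)|\ge|E(s)|\ \text{ for }\zeta\in\Gamma_s.\tag{3.1}$$

Indeed, with $\xi=1-2\zeta$ and $\xi_j=1-2\tau_j\in(0,1)$, the $j$-th factor of $B$ is $(\xi_j-\xi)/(1-\xi_j\xi)$. Its squared modulus is

$$1-\frac{(1-\xi_j^2)(1-|\xi|^2)}{|1-\xi_j\xi|^2}.$$

On the circle $|\xi|=1-2s$ this is smallest at the positive point. Also $|\zeta|\ge s$ on $\Gamma_s$.

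We shall use the norm $\|h\|_*:=\big(\int_{\Gamma_0}|h(\zeta)|^2|\zeta|^{-1}|d\zeta|\big)^{1/2}$.

**Lemma 3.1:** *Let $a\in\mathcal A$ satisfy $|a(\zeta)|\le A|\zeta|^{-1/2}$ on $D_1$. Let $0\le s<1/2$ with $E(s)\ne0$. Put $g(t):=a(t-s)$ for $t>s$ and $g(t):=0$ otherwise. Then*

$$|E(s)\,(Qg)(t)|\le5A\,|t-s|^{-1/2}\tag{3.2}$$

*for all $t\in(0,1/2]$ different from $s$ and from the nodes. If $\nu=1$, then also*

$$|E(s)|\,\|Pg\|_*\le3A\,s^{-1/2}.\tag{3.3}$$

Proof: Consider

$$I(\eta):=\frac1{2\pi i}\oint_{\Gamma_s}\frac{a(\zeta-s)}{E(\zeta)(\zeta-\eta)}\,d\zeta.$$

On and inside $\Gamma_s$ we have $|a(\zeta-s)|\le A|\zeta-s|^{-1/2}$. Thus the residue theorem applies, after cutting off the point $s$ by an arc whose radius tends to zero. The nodes inside $\Gamma_s$ are those with $\tau_j>s$, and $g$ vanishes at the others. Their residues therefore add up to $-(Pg)(\eta)/E(\eta)$. A point $\eta=t\in(s,1/2]$ contributes $g(t)/E(t)$ in addition. Consequently $I(t)=(Qg)(t)$ on both sides of $s$, and $Pg=-EI$ on $\Gamma_0$ if $s>0$. By (3.1),

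$$|E(s)I(\eta)|\le\frac A{2\pi}\int_{\Gamma_s}\frac{|d\zeta|}{|\zeta-s|^{1/2}\,|\zeta-\eta|}.\tag{3.4}$$

For $t\le1/2$, no point of $\Gamma_s$ is closer to $t$ than $s$. Hence $|t-s|\le|\zeta-t|$ and $|\zeta-s|\le2|\zeta-t|$. Moreover, $|\zeta-s|$ is at least $2/\pi$ times the length of the shorter arc from $s$ to $\zeta$. For $\eta=t$, the right-hand side of (3.4) is thus at most

$$\frac{3A}2\int_0^\infty\frac{dr}{r^{1/2}(r+|t-s|)}=\frac{3\pi A}2\,|t-s|^{-1/2}.$$

This proves (3.2).

If $\nu=1$, then $s>0$ and $|E(\eta)|=|\eta|\le1$ on $\Gamma_0$, so that $\|Pg\|_*\le\|I\|_{L_2(\Gamma_0)}$. For $\zeta\in\Gamma_s$, Poisson's integral gives

$$\int_{\Gamma_0}\frac{|d\eta|}{|\zeta-\eta|^2}=\frac\pi{s(1-s)}\le\frac{2\pi}s.$$

Since $\int_{\Gamma_s}|\zeta-s|^{-1/2}|d\zeta|\le2\pi$, Minkowski's inequality applied to (3.4) yields (3.3). ∎

Let $A_0$ be the constant $A$ for $a=k$. Given $b$, we fix $\delta_0\in(0,1/4]$ with $15A_0\|b\|_\infty\delta_0^{1/2}\le1/2$. Then

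$$5A_0\|b\|_\infty\int_0^{\delta_0}|t-s|^{-1/2}dt\le\frac12\qquad(0\le s\le\delta_0).\tag{3.5}$$

**Theorem 3.2:** *Let $T>0$, $b\in L_\infty(0,T)$, and $a\in\mathcal A$, $a\not\equiv0$. Then the zeros in $(0,T]$ of the solution $\varphi$ of (2.4) have a finite sum. In particular, they can accumulate only at $0$.*

Proof: We extend $b$ by zero, so that $\varphi$ is defined for all $t>0$.

a) In this step $a\equiv0$ is permitted. Take finitely many zeros of $\varphi$ in $(0,\delta_0]$ as nodes, and let $\nu=0$. Then $\psi:=Q\varphi=\varphi/B$. This function is integrable on $(0,\delta_0)$, because $\varphi$ is Hölder continuous at the simple zeros of $B$, and $|B(0)|=1$.

On $(0,\delta_0]$ we have $\varphi=a-\int_0^{\delta_0}b(s)\varphi(s)k_s\,ds$. As $(Qg)(t)$ is a linear combination of finitely many values of $g$, it follows that

$$\psi(t)=(Qa)(t)-\int_0^{\delta_0}b(s)\,\psi(s)\,B(s)\,(Qk_s)(t)\,ds.$$

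We integrate the modulus over $(0,\delta_0)$. By (3.2) and (3.5), $\|\psi\|_1\le10A\delta_0^{1/2}+\frac12\|\psi\|_1$. Hence $\|\psi\|_1\le10A$.

For $t,\tau\in(0,1/4]$,

$$1-\frac{|t-\tau|}{t+\tau-2t\tau}=\frac{2\min(t,\tau)\,(1-\max(t,\tau))}{t+\tau-2t\tau}\ge t\tau.$$

Thus $|B(t)|\le\exp(-t\sum\tau_j)$, and we arrive at

$$\int_0^{\delta_0}|\varphi(t)|\exp\Big(t\sum_{j=1}^n\tau_j\Big)dt\le10A.$$

The bound does not depend on the nodes. Therefore either the zeros in $(0,\delta_0]$ have a finite sum, or $\varphi\equiv0$ on $(0,\delta_0]$.

b) For $a\not\equiv0$, the second alternative is excluded by (2.4) and the identity theorem. It remains to show that the zeros have no positive accumulation point. Otherwise there is, by a), a smallest one $t^*\ge\delta_0$. Put $t':=t^*-\delta_0/2$. The function $\varphi(t'+\cdot)$ solves (2.4) with the coefficient $b(t'+\cdot)$ and the right-hand side

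$$a(t+t')-\int_0^{t'}k(t+t'-s)\,b(s)\varphi(s)\,ds,$$

which belongs to $\mathcal A$. Its zeros accumulate at $\delta_0/2$, so by a) it vanishes on $(0,\delta_0]$. Then $t'$ is an accumulation point of zeros of $\varphi$, contrary to the choice of $t^*$. ∎

## 4. Dual solutions with prescribed signs

Let $b\in L_\infty(0,T)$ be fixed. By (2.5), for each $\tau\in(0,T]$ there is a function $v_\tau\in L_2(0,1)$ such that

$$\varphi_f(\tau)=(f,v_\tau)\quad\text{for all }f\in L_2(0,1).$$

We need a formula for a finite combination $v=\sum\gamma_jv_{\tau_j}$ with distinct $\tau_j$. Let $\rho\in L_1(0,T)$ solve the backward Volterra equation

$$\rho(s)=-b(s)\Big[\sum_j\gamma_jk(\tau_j-s)+\int_s^Tk(t-s)\rho(t)\,dt\Big].$$

The Neumann series gives $|\rho(s)|\le C\sum_{\tau_j>s}|\gamma_j|(\tau_j-s)^{-1/2}$. In particular, $\rho$ is bounded near $0$ and vanishes beyond the largest $\tau_j$. In terms of the functional

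$$\ell(g):=\sum_j\gamma_jg(\tau_j)+\int_0^T\rho(t)g(t)\,dt,$$

the equation reads

$$\rho(s)=-b(s)\,\ell(k_s).\tag{4.1}$$

By Fubini's theorem, $\ell(K(b\varphi_f))=-\int_0^T\rho\varphi_f\,dt$. Applying $\ell$ to (2.4), we obtain $\ell(a_f)=\sum\gamma_j\varphi_f(\tau_j)=(f,v)$. Hence

$$v(x)=\ell(N(\cdot,x)).\tag{4.2}$$

**Lemma 4.1:** *The functions $v_\tau$, $0<\tau\le T$, are linearly independent.*

Proof: Suppose that $v=0$, that $\tau_1$ is the smallest of the $\tau_j$, and that $\gamma_1\ne0$. Put $\chi(t):=\ell(k_{\tau_1-t})$ for $t>0$, and $b:=0$ on the negative axis. By (4.1), $\chi$ solves (2.4) with the coefficient $b(\tau_1-\cdot)$ and with

$$a(t)=\sum_j\gamma_jk(t+\tau_j-\tau_1)+\int_{\tau_1}^Tk(t+s-\tau_1)\rho(s)\,ds.$$

This function belongs to $\mathcal A$. It is not identically zero, since $(\pi t)^{1/2}a(t)\to\gamma_1$ for $t\to0$ by dominated convergence.

For $s<0$, the semigroup property gives $k_s(t)=(N(t,\cdot),N(-s,\cdot))$. Hence $\ell(k_s)=(v,N(-s,\cdot))=0$. Thus $\chi(t)=0$ for all $t>\tau_1$, which contradicts Theorem 3.2 on the interval $(0,2T]$. ∎

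**Theorem 4.2:** *If the points $\tau_j\in(0,T]$ satisfy $\sum\tau_j<\infty$, then the span of the $v_{\tau_j}$ is not dense in $L_2(0,1)$.*

Proof: We shall find $\delta>0$ such that every finite combination $v=\sum\gamma_jv_{\tau_j}$ whose nodes have sum at most $\delta$ satisfies

$$|v(x)|\le\|v\|\qquad(0\le x\le1/2).\tag{4.3}$$

This is sufficient. Indeed, the closed span of a suitable tail of the sequence then consists of functions which are bounded on $(0,1/2)$. It therefore has infinite codimension, and only finitely many $v_{\tau_j}$ remain to be added.

Let $\delta\le\min(\delta_0,T,1/400)$. We form $E,P,Q$ with the nodes of $v$ and with $\nu=1$. In the rest of this proof, $C$ denotes absolute constants. Put

$$V(r):=\ell(e_r),\qquad M^2:=\int_0^\infty V(r)^2\,r\,e^{r^2/2}\,dr.$$

As $\ell$ is carried by $(0,\delta]$, we have $V(r)=O(e^{-r^2/4\delta})$, so $M$ is finite. Since $g-Pg$ vanishes at the nodes,

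$$\ell(g)=\ell(Pg)+\int_0^\delta E(t)\rho(t)\,(Qg)(t)\,dt.\tag{4.4}$$

a) *Every function $h=Pg$ satisfies $|\ell(h)|\le M\|h\|_*$.*

The function $h$ is holomorphic on the closure of $D_1$, and $h(0)=0$. Hence $F(\lambda):=(\pi/\lambda)^{1/2}h(1/\lambda)$ is holomorphic and $O(|\lambda|^{-3/2})$ for $\operatorname{Re}\lambda\ge1$. By the Paley–Wiener theorem, $F(\lambda)=\int_0^\infty e^{-\lambda Y}\Theta(Y)\,dY$ for $\operatorname{Re}\lambda>1$, where

$$\int_0^\infty|\Theta(Y)|^2e^{-2Y}dY=\frac1{2\pi}\int_{-\infty}^\infty|F(1+i\omega)|^2d\omega=\frac12\|h\|_*^2.$$

With $\lambda=1/t$ this means $h(t)=\int_0^\infty e_{2\sqrt Y}(t)\,\Theta(Y)\,dY$ on $(0,\delta]$. Therefore $\ell(h)=\int_0^\infty V(2\sqrt Y)\,\Theta(Y)\,dY$. Since $\int_0^\infty V(2\sqrt Y)^2e^{2Y}dY=M^2/2$, the assertion follows from the Schwarz inequality.

b) *We have $\|E\rho\|_1\le M$.*

Take $g=k_s$ in (4.4) and multiply by $-b(s)E(s)$. By (4.1), a) and Lemma 3.1, for almost all $s\in(0,\delta)$,

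$$|E(s)\rho(s)|\le A_0\|b\|_\infty\Big[3Ms^{-1/2}+5\int_0^\delta|t-s|^{-1/2}|E(t)\rho(t)|\,dt\Big].$$

Integration, the choice of $\delta_0$ and (3.5) give $\|E\rho\|_1\le M/5+\frac12\|E\rho\|_1$.

c) *For $r\ge1/2$ we have $|V(r)|\le C\delta Me^{-r^2}$.*

Let $\Lambda$ be the boundary of the sector $|\arg\zeta|\le\pi/4$, $|\zeta|\le2\delta$, and put

$$J(\eta):=\frac1{2\pi i}\oint_\Lambda\frac{e_r(\zeta)}{E(\zeta)(\zeta-\eta)}\,d\zeta.$$

Within the sector, $e_r/E$ tends to zero at the vertex. As in Lemma 3.1, the residue theorem gives $Qe_r=J$ a.e. on $(0,\delta)$ and $Pe_r=-EJ$ on $\Gamma_0\setminus\{0\}$.

For $\zeta\in\Lambda$ and $\eta\in[0,\delta]\cup\Gamma_0$ we have $|\zeta-\eta|\ge|\zeta|/2$. For $\eta\in\Gamma_0$ this follows from $\frac12-|\zeta-\frac12|\ge\operatorname{Re}\zeta-|\zeta|^2$. As $|1-\zeta|\le1$ and $\sum\tau_j\le\delta$, we obtain on $\Lambda$

$$\frac1{|B(\zeta)|}=\prod_j\Big|1+\frac{2\tau_j(1-\zeta)}{\zeta-\tau_j}\Big|\le\exp\frac{4\delta}{|\zeta|}\le\exp\frac1{100|\zeta|}.$$

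On the other hand,

$$|\zeta|^{1/2}|e_r(\zeta)|\le\exp\Big(-\frac{r^2}{6|\zeta|}\Big)\le\exp\Big(-r^2-\frac1{48|\zeta|}\Big).$$

The integrand of $J$ is thus bounded by $2|\zeta|^{-5/2}e^{-1/(100|\zeta|)}e^{-r^2}\le Ce^{-r^2}$. The length of $\Lambda$ is less than $8\delta$. Hence both $\|Pe_r\|_*$ and $|Qe_r|$ on $(0,\delta)$ are at most $C\delta e^{-r^2}$. Now c) follows from (4.4), a) and b).

d) By (4.2) and (2.2), $v(1-r)=\sum_{m\in\mathbb Z}V(|2m+r|)$ for $0\le r\le1$. Thus c) implies

$$|V(r)|\le|v(1-r)|+C\delta M\quad(0\le r\le\tfrac12),\qquad |v(x)|\le C\delta M\quad(0\le x\le\tfrac12).$$

We insert the first inequality and c) into the definition of $M$. Since $re^{r^2/2}\le1$ on $[0,1/2]$, this gives $M\le\|v\|+C\delta M$. Choose $\delta$ so small that $C\delta\le1/2$ in these estimates. Then $M\le2\|v\|$, and the second inequality yields (4.3). ∎

Theorem 4.2 provides a nontrivial dual solution which vanishes at all $\tau_j$. However, we need one which changes sign at these points *and nowhere else*.

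**Lemma 4.3:** *Let $b\ge0$. If $s_1>\dots>s_n$ and $s_1'>\dots>s_n'$ are points of $(0,T]$, then $\det[(v_{s_i},v_{s_j'})]\ge0$.*

Proof: We may assume that $b$ is a step function. Indeed, let step functions $b_m\ge0$ converge to $b$ boundedly a.e., and let $\varphi_f^m$ be the corresponding solutions. Then $\varphi_f^m-\varphi_f$ solves (2.4) with the coefficient $b_m$ and the right-hand side $K((b-b_m)\varphi_f)$. The latter is bounded by

$$C\|f\|\int_0^t(t-s)^{-1/2}s^{-1/2}|b(s)-b_m(s)|\,ds,$$

and this integral tends to zero boundedly for every $t$. By (2.5), the corresponding functions $v_\tau^m$ converge to $v_\tau$ in $L_2(0,1)$.

For a step function $b$, let $H(t,s;x,\xi)$, $t>s$, be the Green function of

$$p_t=p_{xx},\qquad p_x(t,0)=0,\qquad p_x(t,1)+b(t)p(t,1)=0.$$

If $p(0,\cdot)=f$, then $p(\cdot,1)$ solves (2.4) with $a=a_f$. Hence $v_\tau(\xi)=H(\tau,0;1,\xi)$.

For constant $b\ge0$, the theorem of Karlin and McGregor [6, 7] states that the continuous kernel $H$ satisfies

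$$\det[H(t,s;x_i,\xi_j)]\ge0\quad\text{if }\ 1\ge x_1>\dots>x_n\ge0,\ \ 1\ge\xi_1>\dots>\xi_n\ge0.\tag{4.5}$$

This carries over to step functions by the composition formula

$$\det\Big[\int_0^1F_iG_j\,d\xi\Big]=\int_{\xi_1>\dots>\xi_n}\det[F_i(\xi_l)]\,\det[G_j(\xi_l)]\,d\xi.\tag{4.6}$$

We claim that

$$\det[H(\theta_i,s;1,x_j)]\ge0\quad\text{if }\ s<\theta_1<\dots<\theta_n,\ \ x_1>\dots>x_n.\tag{4.7}$$

For $n=1$ this is clear. For $i\ge2$ we have

$$H(\theta_i,s;1,x)=\int_0^1H(\theta_i,\theta_1;1,\xi)\,H(\theta_1,s;\xi,x)\,d\xi.$$

With $\xi_1:=1$, the determinant in (4.7) therefore equals

$$\int_{1>\xi_2>\dots>\xi_n>0}\det[H(\theta_i,\theta_1;1,\xi_l)]_{i,l=2}^n\ \det[H(\theta_1,s;\xi_l,x_j)]_{l,j=1}^n\ d\xi_2\cdots d\xi_n.$$

The first factor is non-negative by induction, and the second by (4.5). This proves (4.7).

The lemma follows from (4.7) with $s=0$ and from (4.6), since reversing the order of both rows and columns leaves a determinant unchanged. ∎

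**Theorem 4.4:** *Let $b\in L_\infty(0,T)$, $b\ge0$. Let $\tau_1>\tau_2>\dots$ be a finite (possibly empty) or infinite sequence in $(0,T)$ with $\sum\tau_j<\infty$, and let $\kappa(\tau)$ be the number of $\tau_j>\tau$. Then there is an $f\in L_2(0,1)$ such that*

$$(-1)^{\kappa(\tau)}\varphi_f(\tau)>0$$

*for all but countably many $\tau\in(0,T]$.*

Proof: Let $X$ be the closed span of the $v_{\tau_j}$. By Theorem 4.2, some $g\ne0$ is orthogonal to $X$. By Theorem 3.2, there is a point $\tau_0\in(0,T]$, larger than all $\tau_j$, with $\varphi_g(\tau_0)\ne0$. Thus $v_{\tau_0}\notin X$. We define $f\ne0$ as the component of $v_{\tau_0}$ orthogonal to $X$.

Let $f_n$ be the component of $v_{\tau_0}$ orthogonal to $v_{\tau_1},\dots,v_{\tau_n}$. Then $f_n\to f$; for a finite sequence, $f$ is the last of the $f_n$. With $s_0:=\tau$ and $s_i:=\tau_i$ for $i\ge1$, Gram's formula gives

$$(f_n,v_\tau)=\frac{\det[(v_{s_i},v_{\tau_j})]_{i,j=0}^n}{\det[(v_{\tau_i},v_{\tau_j})]_{i,j=1}^n}.$$

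The denominator is positive by Lemma 4.1. If $\tau$ is none of $\tau_1,\tau_2,\dots$ and $n\ge\kappa(\tau)$, then $\kappa(\tau)$ transpositions bring $s_0,\dots,s_n$ into decreasing order. By Lemma 4.3, $(-1)^{\kappa(\tau)}(f_n,v_\tau)\ge0$. In the limit we obtain $(-1)^{\kappa(\tau)}\varphi_f(\tau)\ge0$. By Theorem 3.2, equality holds for at most countably many $\tau$. ∎

## 5. Application to the parabolic boundary control problem

We call $\sigma:[0,T]\to\{+1,-1\}$ a *summable switching law* if it takes its two values alternately on the intervals cut out by points $t_1<t_2<\dots$ of $(0,T)$ satisfying (1.4). The sequence may be empty, finite or infinite, and the first value is arbitrary.

**Theorem 5.1:** *For all $T,\alpha,c>0$, the problem (1.1)–(1.3) has the following properties.*

(i) *For every unreachable target $z\in L_2(0,1)$ there is exactly one optimal control. It equals $u^\sigma$ for a summable switching law $\sigma$.*

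(ii) *For every summable switching law $\sigma$ there is an unreachable target $z\in L_2(0,1)$ whose optimal control is $u^\sigma$.*

(iii) *For such a law, $u^\sigma$ jumps by at least $\min(c,1)$ at each $t_j$ and is continuous at all other points of $(0,T)$. On each interval with $\sigma=+1$ we have first $u=y+c$ and then $u=1$. On each interval with $\sigma=-1$ we have first $u=y-c$ and then $u=0$. One of the two arcs may be missing.*

Proof: We begin with (ii). The law $\sigma$ determines $u^\sigma$ by (2.7), and then $b=b^\sigma\ge0$ by (2.8), without reference to any target. We apply Theorem 4.4 with this coefficient and $\tau_j:=T-t_j$. After replacing $f$ by $-f$ if necessary, we have $\sigma(t)\varphi_f(T-t)>0$ a.e. Put $z:=w^\sigma(T,\cdot)+f$. By Theorem 2.2, every admissible $u\ne u^\sigma$ gives

$$\|w(T,\cdot)-z\|^2\ge\|f\|^2+2\,(f,w^\sigma(T,\cdot)-w(T,\cdot))>\|f\|^2.$$

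Thus $u^\sigma$ is the only optimal control, and the minimum is $\|f\|^2>0$. We also see that no other admissible control has the final state $w^\sigma(T,\cdot)$.

(i) An optimal control $u^0$ exists, since the admissible set is non-empty and weakly compact in $L_2(0,T)$, and the objective is convex and continuous. As $z$ is unreachable, $f:=z-w^0(T,\cdot)\ne0$, and so $a_f\not\equiv0$. Take $b$ from Theorem 2.1. By Theorem 3.2, $\operatorname{sgn}\varphi_f(T-t)$ agrees a.e. with a summable switching law $\sigma$. Theorem 2.1 then gives $u^0=u^\sigma$. By strict convexity, all optimal controls have the same final state. Uniqueness now follows from the last remark in the proof of (ii).

(iii) The first assertion follows from (2.6), (2.7) and the continuity of $y$.

Consider an interval with $\sigma=+1$. We have $u=y+c$ as long as $y<1-c$. Suppose there is a first point $t'$ of the closed interval with $y(t')\ge1-c$, and continue the control by $u=1$ after $t'$. By (2.1),

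$$y(t)=\int_0^tk_\alpha(s)\,ds-\int_0^{t'}k_\alpha(t-s)\,(1-u(s))\,ds\qquad(t\ge t').$$

This function increases, because $k_\alpha$ is positive and decreasing. Hence $U_+(y)=1$, so the continuation satisfies (2.7) on the rest of the interval. By uniqueness it coincides there with $u^\sigma$.

For $\sigma=-1$ we continue by $u=0$ from the first point $t'$ with $y(t')\le c$. Then $y(t)=\int_0^{t'}k_\alpha(t-s)u(s)\,ds$ does not increase, and we conclude in the same way. ∎

Let $n(\varepsilon)$ denote the number of jumps of the optimal control in $(0,T-\varepsilon]$.

**Corollary 1** *(number of jumps): Let $m:(0,T/2]\to[0,\infty)$ be non-increasing. There is an unreachable target with $n(\varepsilon)\ge m(\varepsilon)$ on $(0,T/2]$ if and only if $m$ is integrable.*

Proof: Necessity follows from $\int_0^Tn(\varepsilon)\,d\varepsilon=\sum(T-t_j)$. For sufficiency, let $s_j$ be the length of the interval $\{\varepsilon\mid m(\varepsilon)>j-1\}$. Then $\sum s_j\le\int_0^{T/2}(m+1)\,d\varepsilon<\infty$. Apply Theorem 5.1 with $t_j:=T-s_j-2^{-j-1}T$. ∎

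Thus $n(\varepsilon)=o(1/\varepsilon)$ for every unreachable target, while $n(\varepsilon)\ge\varepsilon^{-1}|\log\varepsilon|^{-2}$ for all small $\varepsilon$ does occur.

**Corollary 2** *(Neumann control): Replace the last condition in (1.2) and the constraints (1.3) by $w_x(t,1)=u(t)$ and $|u(t)|\le1$, as in [4]. Then the controls which are optimal for some unreachable target in $L_2(0,1)$ are exactly the summable switching laws.*

Proof: By (2.3), a control with $f:=z-w(T,\cdot)\ne0$ is optimal if and only if $u(t)=\operatorname{sgn}a_f(T-t)$ a.e. Apply Theorems 3.2 and 4.4 with $b=0$, choosing $z:=w(T,\cdot)+f$ for the converse. ∎

The state constraint can take part in the oscillation up to the final time. Let $c<1$, and let $T$ be so small that $\int_0^Tk_\alpha\,dt<\min(c,1-c)$. Then $U_+(y)=y+c<1$ and $U_-(y)=0$ along every admissible control. The optimal controls of Theorem 5.1 therefore pass between the stress bound $u=y+c$ and the control bound $u=0$ at each $t_j$, and $b^\sigma$ jumps at each point $T-t_j$.

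In summary, for unreachable targets the piecewise continuity assumed in [9] holds automatically on every interval $[0,T-\varepsilon]$. On $[0,T]$ it can fail for every choice of $T$, $\alpha$ and $c$, to precisely the extent permitted by (1.4). The targets constructed here are only asserted to lie in $L_2(0,1)$. We have not determined which sequences occur for smoother targets.
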